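# Tight Bounds on Harmful Expansions and on Expansion Planning in a Cournot Electricity Market with Fuel Network and Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**—When generators have market power, added transmission or fuel capacity can lower total welfare, and expansion planning becomes a nonconvex bilevel problem. We determine how large the harm can be and how well the planning problem can be solved. The setting is the Cournot market of Ryan, Downward, Philpott and Zakeri, with linear demands, a lossless DC grid with fixed reactances, and a capacitated fuel network. With $n$ boundedly rational generators, equilibrium welfare is within a factor $\rho_n=(5n+11)/(6n+12)$ of an explicit concave, nondecreasing function of the capacities. Hence an expansion removes at most one sixth of welfare. For continuous expansions, one convex quadratic program finds a plan with at least $\rho_n$ of the optimal welfare under linear budgets, or at least $\sigma_n=(2n+4)/(3n+5)$ of the optimal welfare net of linear investment cost. For every $n$, improving either factor by any constant is NP-hard, even if fuel is free and only line ratings are chosen. On a radial grid with unlimited fuel supplies, choosing ratings under one budget admits a fully polynomial approximation scheme. With sufficiently many fully rational generators, an expansion can remove almost all welfare, and planning for the best pure equilibrium is NP-hard to approximate within any constant factor.

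**Index Terms**—Capacity expansion, Cournot competition, bilevel programming, approximation algorithms, Braess's paradox.

## I. INTRODUCTION

Investments in transmission lines and fuel delivery are justified by the welfare they add once the market has adjusted to them. If generators take prices as given, welfare is concave and nondecreasing in the capacities, and a plan can be chosen by convex optimization. Market power removes both properties. Ryan, Downward, Philpott and Zakeri [1] joined a fuel network to the Cournot market of Yao, Adler and Oren [2]. They found small systems in which more line capacity or more low-cost fuel lowers total welfare. This happened both with boundedly rational generators, which treat nodal price differences as fixed, and with fully rational generators, which anticipate the dispatch of the independent system operator (ISO). They ended by asking for an explanation of these effects.

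Their examples leave a planner with two questions. How much welfare can an expansion destroy on a network of arbitrary size? And if more capacity is not always better, can a good plan be found efficiently? Planning models that anticipate Cournot behavior were formulated by Sauma and Oren [3] and, for the market of [1], by Jin and Ryan [4]. Multilevel planning models are usually solved by enumeration, integer programming or local methods; see [5]. We know of no earlier result that determines how well the Cournot versions can be approximated.

Helping an inefficient Cournot firm has long been known to reduce welfare in some cases [6]. Lin and Bitar [7] characterize a related paradox for supply function bids on two nodes. With linear demand, a Cournot equilibrium retains at least $2/3$ of the competitive welfare [8], and the constant for $n$ firms is $(2n+4)/(3n+5)$ [9]. The work closest to our first question is that of Harks and von Falkenhausen [10]. They show that positive demand shocks in a multimarket oligopoly with affine prices lower welfare by at most one sixth, and that this is tight. Their firms share no constraints. We find the same limiting constant for capacity expansions.

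The work closest to our second question concerns road traffic with affine delays. Roughgarden [11] and Bhaskar, Ligett and Schulman [12] prove that $4/3$ is the best polynomial-time ratio for two network design problems, unless P = NP. In both cases the optimal algorithm ignores selfish behavior, and the ratio is the price of anarchy. The corresponding argument here gives a factor near $2/3$. We show that a planner with a budget can do better, and we find the exact limit.

This paper answers both questions for every number of generators and every vector of market shares under bounded rationality. The main tool is a concave lower bound on equilibrium welfare, obtained essentially by charging each generator half of its Cournot markup. Maximizing this bound gives a plan, and our main hardness theorem shows that no polynomial-time method has a better guarantee. Table I summarizes the planning results.

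**TABLE I. Best polynomial-time guarantees, unless P = NP**

| Setting | Guarantee | Theorems |
|---|---|---|
| Bounded rationality, $n$ generators, linear budgets | $(5n+11)/(6n+12)$ | 4, 5 |
| Bounded rationality, $n$ generators, welfare net of investment | $(2n+4)/(3n+5)$ | 4, 5 |
| The same two problems at one node, fuel expansions only, $n$ unbounded | $5/6$ and $2/3$ | 4, 6 |
| Bounded rationality, radial grid, unlimited fuel supplies, line ratings under one budget | $1-\epsilon$ | 7 |
| Full rationality, best pure equilibrium, $n$ unbounded | No positive constant | 8 |

Section II states the model, and Section III bounds equilibrium welfare. Section IV treats planning. Section V gives examples and turns to full rationality, and Section VI concludes. The longer proofs are in the appendices.

## II. MODEL AND NOTATION

We use the model of [1]. There are $n$ generators on a connected grid. Several may share a node, which is equivalent to attaching each by a radial line of infinite capacity. At least one node has a load. A load at node $j$ has inverse demand $a_j-b_jq_j$ with $b_j>0$, and $q_j=0$ at nodes without one. As in [1], $q_j$ is not restricted in sign. Table II lists the other symbols.

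**TABLE II. Variables and parameters**

| Symbol | Description |
|---|---|
| $y_i,\ V_i$ | Output and capacity of generator $i$ |
| $x_{gi},\ U_{gi},\ c_{gi}\ge0$ | Flow, capacity and unit cost on the arc from fuel source $g$ to generator $i$ |
| $Z_g$ | Supply at fuel source $g$ |
| $r_j$ | Consumption less generation at node $j$ |
| $D,\ K$ | Power transfer distribution factors and line ratings |

The capacity vector is $C=(K,U,Z,V)$. Its entries may be zero or infinite, and a line with infinite rating is called *unrated*. The feasible set $P(C)$ consists of the points $z=(x,y,q)$ with

$$0\le x_{gi}\le U_{gi},\qquad \sum_i x_{gi}\le Z_g,\qquad y_i=\sum_g x_{gi}\le V_i,$$

$$\sum_j q_j=\sum_i y_i,\qquad -K\le Dr\le K.$$

Note that $0\in P(C)$. Total welfare is

$$W(z)=\sum_j\Big(a_jq_j-\tfrac12b_jq_j^2\Big)-c^Tx .$$

Let $Q=\sum_iy_i$, and let $\beta=(\sum_j1/b_j)^{-1}$ be the slope of aggregate inverse demand. By the Cauchy–Schwarz inequality, every vector $q$ satisfies

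$$\sum_jb_jq_j^2\ \ge\ \beta\Big(\sum_jq_j\Big)^2. \tag{1}$$

Given $y$, a fuel dispatcher chooses $x$ to minimize cost, and its dual variables $\pi_i$ are the generators' fuel prices. The ISO chooses $q$ to maximize welfare, and its dual variables are the nodal prices. Write $p_i$ for the price at generator $i$.

Under *bounded rationality*, generator $i$ holds fixed $\pi_i$, the other outputs and all nodal price differences. It expects each extra unit to lower its price by $\beta$. An equilibrium consists of optimal primal and dual solutions for the dispatcher and the ISO, together with outputs such that

$$y_i\in\arg\max_{0\le y_i'\le V_i}\ \big(p_i-\beta(y_i'-y_i)-\pi_i\big)\,y_i' \quad\text{for all } i. \tag{2}$$

This is the complementarity system of [1, Sec. III]. Under *full rationality*, the price in (2) is replaced by the nodal price that the ISO would actually set after the deviation. Bounded rationality is assumed unless stated otherwise.

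The Herfindahl index of $y$ is $H=\|y\|^2/Q^2\in[1/n,1]$, with $H=1$ if $y=0$. Put $\nu=1/(n+2)$ and

$$\rho(H)=1-\frac{H-\nu}{4H+2}=\frac{3H+2+\nu}{4H+2},\qquad \sigma(H)=\frac{2}{2+H-\nu}.$$

Both functions decrease in $H$. Their least values are

$$\rho_n=\rho(1)=\frac{5n+11}{6n+12}>\frac56,\qquad \sigma_n=\sigma(1)=\frac{2n+4}{3n+5}>\frac23 .$$

## III. BOUNDS ON EQUILIBRIUM WELFARE

We start from a potential function. This device is standard for linear Cournot models [14], and [15] uses it for a related game with a system operator.

**Lemma 1:** The equilibrium allocations are the maximizers over $P(C)$ of

$$\Phi(z)=W(z)-\tfrac\beta2\|y\|^2 .$$

An equilibrium exists, and its values of $y$, $q$ and $W$ are unique.

*Proof:* Consider the Karush–Kuhn–Tucker (KKT) conditions of this concave program. The conditions for $x$ are those of the dispatcher, and the conditions for $q$ are those of the ISO. The condition for $y_i$ places $p_i-\pi_i-\beta y_i$ in the normal cone of $[0,V_i]$ at $y_i$, which is (2). A maximizer exists because $\Phi$ is strongly concave in $(y,q)$ and $x$ is bounded in terms of $y$. The pair $(y,q)$ is unique, and the optimal value then determines $c^Tx$. ∎

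Let $TW(C)$ be equilibrium welfare and let $\Phi^*(C)$ be the maximum of $\Phi$. Then $TW(C)=\Phi^*(C)+\frac\beta2\|y\|^2$, and $\Phi^*$ is nondecreasing. An expansion can therefore do harm only by lowering the sum of squared outputs. To measure that harm, define

$$\Psi(z)=W(z)-\tfrac\beta4\big(\|y\|^2-\nu Q^2\big),\qquad \Psi^*(C)=\max_{z\in P(C)}\Psi(z).$$

Compared with $\Phi$, this function halves the quadratic charge and gives a small rebate on total output. It is concave because $n\nu<1$. The constraints are jointly linear in $(z,C)$, so $\Psi^*$ is concave and nondecreasing in $C$.

**Theorem 2:** If the equilibrium at $C$ has Herfindahl index $H$, then

$$\rho(H)\,TW(C)\ \le\ \Psi^*(C)\ \le\ TW(C).$$

*Proof:* We use the variational inequality method familiar from congestion games [16]. Let $z$ be the equilibrium, let $z'\in P(C)$, and put $d=y'-y$. By Lemma 1,

$$\nabla W(z)^T(z'-z)\le\beta\,y^Td. \tag{3}$$

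Let $e$ be the vector of ones. Expand the quadratic $W$ about $z$, apply (3), and apply (1) to $q'-q$. Substituting $y=y'-d$ gives

$$W(z')-W(z)\le\beta\Big(y'^Td-d^T\big(I+\tfrac12ee^T\big)d\Big).$$

The inverse of $I+\frac12ee^T$ is $I-\nu ee^T$. The maximum of the right side over all $d$ is thus $\frac\beta4(\|y'\|^2-\nu Q'^2)$. Hence $\Psi(z')\le W(z)$, which is the upper bound.

Next take $z'=0$ in (3), so that $\nabla W(z)^Tz\ge\beta\|y\|^2$. With (1),

$$W(z)=\nabla W(z)^Tz+\tfrac12\sum_jb_jq_j^2\ \ge\ \beta Q^2\big(H+\tfrac12\big).$$

Therefore $W(z)-\Psi(z)=\frac14\beta Q^2(H-\nu)\le\frac{H-\nu}{4H+2}W(z)$, which gives the lower bound. ∎

**Corollary 3:** If $C'\ge C$ and $H$ is the Herfindahl index at $C$, then

$$TW(C')\ge\Psi^*(C')\ge\Psi^*(C)\ge\rho(H)\,TW(C).$$

The loss is thus at most one sixth, however many lines, arcs, sources and plants are expanded. If $H\le1/4$ beforehand, it is at most one twelfth. It is suggested in [1] that unreliable new capacity may worsen the paradox. Corollary 3 holds for every realization of the added capacity, so unreliability cannot take the loss beyond this bound.

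## IV. EXPANSION PLANNING

Let $\mathcal C$ be a set of admissible capacity vectors, called *plans*, and let $IC(C)$ be the investment cost. We study the budgeted problem, in which all spending limits are part of $\mathcal C$, and the net welfare problem:

$$\text{BEP}\qquad\max_{C\in\mathcal C}\ TW(C),$$

$$\text{NEP}\qquad\max_{C\in\mathcal C}\ TW(C)-IC(C).$$

In statements about computation, the data are rational, the expandable capacities range over a polytope, and $IC$ is linear in the additions to an existing system $C^0\in\mathcal C$.

### A. A Single-Level Program

Replace equilibrium welfare by its lower bound, taking $IC\equiv0$ for BEP:

$$\text{LBP}\qquad\max\ \big\{\Psi(z)-IC(C):\ C\in\mathcal C,\ z\in P(C)\big\}.$$

In the computational setting this is a convex quadratic program, so it is solvable in polynomial time [17].

**Theorem 4:** Let $\hat C$ be an optimal plan of LBP.

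(a) For BEP with any set $\mathcal C$, every $C\in\mathcal C$ satisfies $TW(\hat C)\ge\rho(H)\,TW(C)$, where $H$ is the Herfindahl index at $C$. In particular, $\hat C$ achieves at least $\rho_n$ of the optimum.

(b) For NEP, suppose $\mathcal C$ and $IC$ are convex and $IC(C^0)=0$ for some $C^0\in\mathcal C$. Then for every $C\in\mathcal C$ and every $z\in P(C)$ with Herfindahl index $H$,

$$TW(\hat C)-IC(\hat C)\ \ge\ \sigma(H)\big(W(z)-IC(C)\big).$$

In particular, $\hat C$ achieves at least $\sigma_n$ of the optimum.

*Proof:* For (a), Theorem 2 gives $TW(\hat C)\ge\Psi^*(\hat C)\ge\Psi^*(C)\ge\rho(H)TW(C)$.

For (b) we scale the plan, as is done in traffic network design [13]. Let $0\le\lambda\le\sigma(H)$ and $C^\lambda=\lambda C+(1-\lambda)C^0$. Then $\lambda z\in P(C^\lambda)$ and $IC(C^\lambda)\le\lambda\, IC(C)$. By (1),

$$\Psi(\lambda z)-\lambda W(z)\ \ge\ \tfrac14\lambda\beta Q^2\big(2-\lambda(2+H-\nu)\big)\ \ge\ 0 .$$

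So the value of LBP is at least $\lambda(W(z)-IC(C))$. By Theorem 2, that value is at most $TW(\hat C)-IC(\hat C)$. ∎

These inequalities can be added, so $\rho_n$ and $\sigma_n$ also apply to expected welfare over finitely many demand and cost scenarios. Part (a) covers discrete projects as well, although LBP is then a mixed-integer program.

### B. Optimality of the Guarantees

Our main result is that Corollary 3 and both parts of Theorem 4 are best possible for every number of generators and every vector of market shares.

**Theorem 5:** Fix $n\ge1$, $\epsilon>0$, and a rational vector $s\ge0$ with $\sum_{i=1}^ns_i=1$. Let $H=\|s\|^2$. Consider markets with $n$ generators and free, unlimited fuel, in which the plans form a box of line ratings.

(a) It is NP-hard to distinguish the following two cases:

- some plan has market shares $s$ and $TW\ge H+\frac12-\epsilon$;
- every plan has $TW\le\rho(H)(H+\frac12)+\epsilon$.

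(b) With a linear investment cost, it is NP-hard to distinguish the following two cases:

- some plan has market shares $s$ and $TW-IC\ge\frac12-\epsilon$;
- every plan has $TW-IC\le\frac12\sigma(H)+\epsilon$.

(c) There is a market with shares $s$ and $TW\ge H+\frac12-\epsilon$ in which raising one line rating gives $TW\le\rho(H)(H+\frac12)+\epsilon$.

*Proof:* See Appendices A and B.

By Lemma 1, the welfare of a given plan is computable in polynomial time. Taking $s=(1,0,\dots,0)$ therefore shows that, unless P = NP, no polynomial-time algorithm guarantees a constant above $\rho_n$ for BEP or above $\sigma_n$ for NEP. The thresholds are $8/9$ and $3/4$ for a monopoly, and $7/8$ and $8/11$ for a duopoly.

Theorem 5 uses loop flows. Competition for limited fuel produces the same limiting thresholds without any grid.

**Theorem 6:** For every $\epsilon>0$, it is NP-hard to approximate BEP within $\frac56+\epsilon$, or NEP within $\frac23+\epsilon$, in markets with one electricity node where only the fuel supplies $Z$ are chosen. Here the numbers of generators and budget constraints are part of the input.

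*Proof:* See Appendix C.

At a single node the two rationality assumptions coincide, so Theorem 6 holds under both.

### C. Radial Grids with Unconstrained Fuel Supplies

Without loops or shared fuel limits, the barrier for budgeted transmission planning disappears.

**Theorem 7:** Suppose the grid is a tree and $Z=\infty$. Let the plans be the ratings $K^0\le K\le K^1$ that satisfy one budget constraint $\kappa^T(K-K^0)\le\kappa_0$, with $\kappa,\kappa_0\ge0$. Then BEP can be solved within a factor $1-\epsilon$ in time polynomial in the input size and $1/\epsilon$.

*Proof:* See Appendix D.

## V. PARADOXICAL EXAMPLES

### A. Bounded Rationality

**Example 1.** The uncongested instance in [1, Table VII] has aggregate inverse demand $20-Q$ and two generators, one with free fuel. Before the expansion, welfare is $150$. Evaluating $\Psi$ with only the free generator running gives

$$\Psi^*\ge\max_Q\Big(20Q-\tfrac{11}{16}Q^2\Big)=\tfrac{1600}{11}\approx145.45 .$$

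By Corollary 3, no expansion can take welfare below this value. The expansion studied in [1] takes it to $145.5$.

**Example 2.** Take one node with price $2-Q$ and one fuel source with $Z=1$. Generator 0 obtains this fuel at no cost. Alone, it produces $1$, and $TW=\frac32$. Now open uncapacitated arcs of cost $\frac12$ from the source to $m$ other generators. Total output stays at $1$, but each entrant produces $\frac1{2(m+1)}$. Welfare falls to $\frac32-\frac m{4(m+1)}$, which tends to five sixths of its former value.

### B. Full Rationality

**Example 3.** Let $0<\epsilon<\frac12$. Two nodes with inverse demands $1-q_1/\epsilon$ and $1-\epsilon q_2/4$ are joined by a line of rating $1$. All generators are at node 1 and have unlimited capacity. Their price is

$$p(Q)=\min\{1-\beta Q,\ 1-(Q-1)/\epsilon\}.$$

It has a kink at $Q=1+\epsilon^2/4$, where $p=1-\epsilon/4$. Generator 0 has free, unlimited fuel. Another $m\ge2/\epsilon^2$ generators depend on a source of cost $1-\epsilon$, whose supply is initially zero.

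Since $p$ is concave and strictly decreasing, profits are strictly concave in own output. Initially generator 0 has a unique optimal output. Its profit is at least $p(1)\ge1-\epsilon/4$, and welfare is at least this profit.

Now make the second source unlimited. In equilibrium each entrant satisfies $p-(1-\epsilon)\le y_i/\epsilon$. At or before the kink this would force $Q\ge3m\epsilon^2/4\ge\frac32$, which is impossible. Beyond the kink, the first-order conditions have the unique solution

$$y_0=\epsilon p,\qquad y_i=\epsilon(p-1+\epsilon),\qquad 1-p=\frac{1+m\epsilon-1/\epsilon}{m+2}\in[\epsilon/2,\epsilon).$$

This is the unique equilibrium. It has $Q\le1+\epsilon^2$, so its welfare is at most $y_0+\epsilon Q\le3\epsilon$.

One fuel expansion thus removes almost all welfare. Under bounded rationality the same expansion has no effect, because the price $\beta y_0\le\epsilon/2$ is too low to attract entry.

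Planning also loses every constant guarantee.

**Theorem 8:** Fix $0<\epsilon<\frac14$. Consider markets with fully rational generators, whose number depends only on $\epsilon$, unlimited fuel, and a box of line ratings as plans. It is NP-hard to distinguish the following two cases:

- some plan has a unique pure equilibrium, with welfare at least $1-\epsilon$;
- every pure equilibrium of every plan has welfare at most $3\epsilon$.

*Proof:* See Appendix E.

## VI. CONCLUSION

Under bounded rationality, welfare in the market of [1] stays within a factor $\rho_n$ of a concave, nondecreasing function of the capacities. This determines the worst expansion paradox and yields a single-level planning model whose guarantees cannot be improved in polynomial time unless P = NP. Under full rationality, no constant bound holds uniformly in the number of generators. The choice between the two assumptions therefore matters far more than the small examples of [1] indicate.

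These results assume linear demand and fixed reactances. The ratios refer to total or net welfare, not to the gain over the existing system. The hard grids are synthetic and include lines of zero rating, so practical systems may be easier. Fuel expansions on radial grids, and grids with few loops, remain to be classified.

## APPENDIX A
## A FAMILY OF GRIDS

The first lemma is an exercise in Kron reduction [19]. It lets us impose linear constraints through Kirchhoff's laws.

**Lemma 9:** Let $T$ be a set of at least two nodes. Let $\ell_1,\dots,\ell_m$ be nonzero rational linear functions of the balanced injection vectors $\iota\in\mathbb R^T$. In polynomial time one can construct a connected grid containing $T$, with positive rational susceptances and $m$ distinguished lines, that has the following property. When power enters and leaves only at $T$, the flow on the $h$th distinguished line is a fixed positive multiple of $\ell_h(\iota)$.

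*Proof:* Since $e^T\iota=0$, each $\ell_h$ is a positive multiple of some $\alpha^T\iota$ whose positive and negative parts $\alpha^+,\alpha^-$ each sum to one. Let $\omega=1/(2m)$. For this function, add two nodes $o,o'$ joined by a distinguished line of susceptance $\omega$. Join $o$ to $j\in T$ with susceptance $\omega\alpha_j^+$, and $o'$ to $j$ with susceptance $\omega\alpha_j^-$, omitting zeros.

Let $\theta$ be the vector of phase angles on $T$. Power balance at $o$ and $o'$ gives

$$\theta_o=\tfrac13(2\alpha^++\alpha^-)^T\theta,\qquad\theta_{o'}=\tfrac13(\alpha^++2\alpha^-)^T\theta .$$

The distinguished line therefore carries $\omega\alpha^T\theta/3$. The power that the two new nodes draw from $i\in T$ is $\sum_j\omega_{ij}(\theta_i-\theta_j)$, where

$$\omega_{ij}=\tfrac\omega3\big(2\alpha_i^+\alpha_j^++\alpha_i^+\alpha_j^-+\alpha_i^-\alpha_j^++2\alpha_i^-\alpha_j^-\big)=\omega_{ji}\in[0,\omega].$$

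Finally, join each pair $i,j\in T$ by a line whose susceptance is $1$ less the sum of the $m$ values $\omega_{ij}$. This is at least $\frac12$. Balance at $i$ now reads $\iota_i=\sum_{j\in T}(\theta_i-\theta_j)$. Since $e^T\alpha=0$, we obtain $\alpha^T\theta=\alpha^T\iota/|T|$. ∎

We leave all other lines unrated. After rescaling ratings, the grid imposes exactly the constraints $|\ell_h(\iota)|\le K_h$. A zero rating imposes an equation.

We reduce from positive one-in-three satisfiability, which is NP-complete [20, problem LO4]. An instance is a family of three-element subsets $J$ of $\{1,\dots,k\}$. It is *satisfiable* if some $\chi\in\{0,1\}^k$ has $\sum_{j\in J}\chi_j=1$ for every $J$. We may assume that each $j$ belongs to $n_j\ge1$ of the sets.

Given $\gamma>0$, let $M=\lceil5/\gamma\rceil$. For $\xi=(u,v,w)\in\mathbb R^{k+2}$, put $e_J=\sum_{j\in J}w_j-u$. Let $\Gamma$ be the polytope defined by

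$$|w_j|\le K_j^+,\qquad|u-w_j|\le K_j^-,\qquad|u+v|\le t, \tag{4}$$

$$|v|\le1,\qquad|Me_J|\le1\ \text{ for all }J,\qquad v=M\sum_Je_J. \tag{5}$$

A plan chooses the ratings $K_j^+,K_j^-,t\in[0,1]$ in (4). The ratings in (5) are fixed. Call a plan *open* if $\min(K_j^+,K_j^-)\ge1/M$ for some $j$.

**Lemma 10:**

(a) If $\chi$ satisfies the instance, the plan $K_j^+=\chi_j$, $K_j^-=1-\chi_j$, $t=1$ gives $\Gamma=\{(u,0,u\chi):|u|\le1\}$.

(b) If a plan is open and $|v'|\le t$, then $\Gamma$ contains a point $(0,v',w')$.

(c) If the instance is unsatisfiable and $\Gamma$ contains a point with $u\ge\gamma$, then the plan is open.

*Proof:* (a) The zero ratings force $w=u\chi$. Then every $e_J$ vanishes, so $v=0$.

(b) Choose $j$ with both ratings at least $1/M$. Set $w_j'=v'/(Mn_j)$ and set the other entries of $w'$ to zero. Then (4) and (5) hold.

(c) If the plan is not open, there is $\chi\in\{0,1\}^k$ with $|w_j-\chi_ju|<1/M$ for all $j$. Some $J$ has $\sum_{j\in J}\chi_j\ne1$. Then $|e_J|>u-3/M\ge2/M$, contrary to (5). ∎

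## APPENDIX B
## HARDNESS OF TRANSMISSION PLANNING

Following is the proof of Theorem 5. The variable $u$ will represent a desirable production pattern, and $v$ a harmful one. By Lemma 10, permitting $u$ while excluding $v$ requires a satisfying assignment.

*Parameters.* Let $\zeta=1$ for parts (a) and (c). For part (b), let $\zeta=\sigma(H)$ and $IC=Ht$. Define

$$\Delta=\tfrac\zeta2(H+3\nu-2\nu^2),\qquad\gamma=\frac{\Delta-2\nu(1-\nu)}{H+\nu}.$$

We have $\gamma>0$, because $\zeta\ge\sigma(H)$ and $H>\nu$ give

$$(2+H-\nu)\big(\Delta-2\nu(1-\nu)\big)\ge(H-\nu)\big(1-2\nu(1-\nu)\big)+2\nu^2>0 .$$

Let $\delta\in(0,1)$ be a small rational constant, and put $\eta=\delta/(16(k+2))$.

*The market.* The set $T$ has $n$ generator nodes without loads, one main load, and $k+2$ auxiliary loads. Generation capacities are unlimited. The main load has intercept $1$ and slope $1/(1-(k+2)\eta)$. Each auxiliary load has slope $1/\eta$, so $\beta=1$. Write the auxiliary consumptions as $\eta u$, $\eta v$ and $\eta w_j$. Their intercepts are, respectively,

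$$1+H/\eta,\qquad1+(H+2\nu-\Delta)/\eta,\qquad1 .$$

The vector $(y,\xi)$ gives linear coordinates on the balanced injections. Use Lemma 9 to impose (4), (5) and

$$y_i=s_iu+\nu v,\qquad i=1,\dots,n .$$

The feasible allocations then correspond to the points of $\Gamma$ with $y\ge0$. With $\tau=u+v$, we have $Q=\tau-2\nu v$ and

$$W=W_0-R,\qquad W_0=(1+H)\tau-\Delta v-\tfrac12Q^2,\qquad R=\tfrac12\sum_jb_j(q_j-Q/b_j)^2 .$$

On $\Gamma$, both $Q$ and every coordinate of $\xi$ have absolute value at most $2$. Each auxiliary load contributes at most $8\eta$ to $R$. The main load contributes at most $16(k+2)^2\eta^2$. Hence $0\le R\le\delta$ on $\Gamma$.

Let $\Phi_0=W_0-\frac12\|y\|^2$, a function of $(u,v)$. Since $R$ is convex, Lemma 1 shows that the equilibrium $\xi$ and every feasible $\xi'$ satisfy

$$\nabla\Phi_0(\xi)^T(\xi'-\xi)\le\nabla R(\xi)^T(\xi'-\xi)\le R(\xi')-R(\xi)\le\delta. \tag{6}$$

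Using $\|y\|^2=Hu^2+2\nu uv+\nu(1-2\nu)v^2$, we find

$$\partial_v\Phi_0=1+H-\Delta-(1-\nu)Q,$$

$$G:=\partial_u\Phi_0-\partial_v\Phi_0=\Delta-(H+\nu)u-2\nu(1-\nu)v .$$

*Satisfiable instances.* Use the plan of Lemma 10(a). Then $v=0$, $y=us$ and $0\le u\le1$. Also $\partial_u\Phi_0=(1+H)(1-u)$. Taking $u'=1$ in (6) gives $u\ge1-\sqrt\delta$. The market shares are thus $s$, and

$$TW\ge(1+H)u-\tfrac12u^2-\delta\ge H+\tfrac12-3\sqrt\delta .$$

In part (b) the plan costs $H$, so $TW-IC\ge\frac12-3\sqrt\delta$.

*An upper bound.* Suppose that the equilibrium has $u<\gamma$ or that the plan is open. We claim that

$$G\ge-\delta/\gamma. \tag{7}$$

If $u<\gamma$, then $G\ge0$ by $v\le1$ and the definition of $\gamma$. Otherwise the plan is open. Put $\tau^+=\max(\tau,0)\le t$. Lemma 10(b) supplies a feasible point $(0,\tau^+,w')$, and (6) becomes

$$-uG+(\tau^+-\tau)\,\partial_v\Phi_0\le\delta .$$

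The second term vanishes if $\tau\ge0$. If $\tau<0$, then $Q\le2\nu$. Since $\Delta\le(H+3\nu)/2$ and $H>\nu$, this gives $\partial_v\Phi_0\ge(1-\nu)(1-2\nu)>0$. In both cases $uG\ge-\delta$, and (7) follows.

Now let $\mu=1+H-\frac\zeta2(2+H-\nu)$. Comparing coefficients verifies the identity

$$W_0=\mu\tau-\tfrac\zeta2G+\tfrac{\zeta^2}4(2+H-\nu)-\tfrac12\big(Q-\zeta(1-\nu)\big)^2 .$$

If $\zeta=1$, then $\mu=(H+\nu)/2$. With $\tau\le1$ and (7),

$$TW\le\frac{3H+2+\nu}4+\frac\delta{2\gamma}=\rho(H)\big(H+\tfrac12\big)+\frac\delta{2\gamma}. \tag{8}$$

If $\zeta=\sigma(H)$, then $\mu=H$. With $\tau\le t$ and (7),

$$TW-IC\le\tfrac12\sigma(H)+\frac\delta{2\gamma}. \tag{9}$$

*Completion.* Choose $\delta$ so that $3\sqrt\delta$ and $\delta/(2\gamma)$ are at most $\epsilon$. For an unsatisfiable instance, Lemma 10(c) shows that (8) or (9), respectively, holds for every plan. This proves (a) and (b). For (c), start from the plan of Lemma 10(a) for any satisfiable instance, and raise one of its zero ratings in (4) to $1$. The new plan is open, so (8) applies. ∎

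## APPENDIX C
## LIMITED FUEL SUPPLIES

We use the label cover theorem [21], [22]. An instance consists of a bipartite graph with edge set $E$ and no isolated vertices, a finite alphabet, and a set of allowed label pairs for each edge. For every $\alpha>0$ there is an alphabet for which it is NP-hard to distinguish two cases: some labeling of the vertices gives every edge an allowed pair, or no labeling does so for more than $\alpha|E|$ edges.

The proof of Theorem 6 is as follows. Fix a small rational $\delta>0$ and take $\alpha<\delta^2/54$. Let $c=\frac12$ for BEP and $c=\frac13$ for NEP.

*The market.* The single node has price $2-Q$. Generator 0 has unlimited capacity. For each vertex $h$ and label $\ell$ there is a small generator $(h,\ell)$ with capacity $\delta\deg(h)/|E|\le\delta$.

For each edge $hh'$ and each of its allowed pairs $(\ell,\ell')$ there is a fuel source. It has an arc of cost $0$ to generator 0, and arcs of cost $c$ to $(h,\ell)$ and $(h',\ell')$. All arcs are uncapacitated. A plan chooses supplies $Z\ge0$, with total at most $1/|E|$ over the sources of each edge. Thus $Q\le1$. For NEP, let $IC=\sum_gZ_g$, so that $IC\ge Q$.

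*First case.* Give supply $1/|E|$ to the source that a satisfying labeling selects on each edge. The small generators with access to fuel have total capacity $2\delta$. If $Q<1$, raising $y_0$ would increase $\Phi$ at rate $2-Q-y_0>0$. So $Q=1$ and $TW\ge\frac32-\delta$. For NEP, $TW-IC\ge\frac12-\delta$.

*Second case.* Consider any plan, and suppose $y_0>c+\delta$ in equilibrium. If generator 0 draws on a source, both small generators attached to that source are at capacity. Otherwise, diverting fuel to one of them, say $i$, would increase $\Phi$ at rate $y_0-y_i-c>0$.

Let $L_h$ be the set of labels $\ell$ for which $(h,\ell)$ is at capacity. Since $Q\le1$, the average of $|L_h|+|L_{h'}|$ over the edges $hh'$ is at most $1/\delta$. This sum therefore exceeds $6/\delta$ on at most $|E|/6$ edges.

Generator 0 draws on the sources of more than $|E|/3$ edges. Hence at least $|E|/6$ edges have an allowed pair in $L_h\times L_{h'}$ and satisfy $|L_h||L_{h'}|\le9/\delta^2$. Label each vertex independently and uniformly from $L_h$, or arbitrarily if $L_h$ is empty. In expectation this satisfies at least $\delta^2|E|/54$ edges, a contradiction.

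Thus $y_0\le c+\delta$, and

$$TW=2Q-\tfrac12Q^2-c(Q-y_0)\le(2-c)Q-\tfrac12Q^2+c^2+\delta .$$

For BEP this is at most $\frac54+\delta$. For NEP it gives $TW-IC\le\frac23Q-\frac12Q^2+\frac19+\delta\le\frac13+\delta$. As $\delta\to0$, the ratios between the two cases tend to $\frac56$ and $\frac23$. ∎

## APPENDIX D
## RADIAL GRIDS

We prove Theorem 7 with the factor $1-4\epsilon$ for $\epsilon<\frac14$, which suffices.

Call the loads and generators *agents*. By adding unrated lines, arrange that each agent is alone at a leaf and that all degrees are at most three. Let $N$ be the resulting number of nodes. Put $\alpha=\epsilon^2/16$ and $\varrho=1+\alpha/(2N+1)$, so that $\varrho^{-(2N+1)}\ge1-\alpha$.

*Prices.* At price $p$, give a load the objective $(a_j-p)q_j-\frac12b_jq_j^2$. Give a generator the objective $py_i-\frac\beta2y_i^2$ less its least fuel cost, which is independent of other outputs because $Z=\infty$. Each objective is strongly concave and vanishes at quantity zero. Its maximizer, the agent's *response*, is continuous and piecewise linear in $p$, with polynomially many pieces. In equilibrium every agent's quantity is its response.

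For a vector $p$ of nodal prices, let $\Delta_lp$ be the price rise along line $l$, and let $y(p)$ be the generators' responses. Let $\Lambda$ be the sum of the agents' maximal objectives plus $\sum_lK_l|\Delta_lp|$, with $\infty\cdot0=0$. Put $S=\Lambda+\frac\beta2\|y(p)\|^2$.

If $z\in P(K)$ has line flows $f$ and least-cost fuel flows, then

$$\Phi(z)=\sum_{\text{agents}}(\text{objective at }z)+\sum_lf_l\,\Delta_lp. \tag{10}$$

Strong concavity gives $\Lambda-\Phi(z)\ge\frac\beta2\|y-y(p)\|^2$, and costlier fuel flows only increase the left side. Suppose $\Phi(z)\ge(1-\alpha)\Lambda$. Then both sides are at most $\alpha S$. Since also $\frac\beta2\|y(p)\|^2\le S$, we obtain

$$|W(z)-S|\le(2\alpha+2\sqrt\alpha)S\le\epsilon S. \tag{11}$$

*Certificates.* A *certificate* is a pair $(p,f)$ with the following properties.

1. The ratings $K_l=\max(K_l^0,|f_l|)$ form an admissible plan.
2. If $\Delta_lp\ne0$, then $f_l=K_l\,\mathrm{sign}(\Delta_lp)$.
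3. At each node, total inflow and total outflow are within a factor $\varrho^2$ of each other. An agent's response counts as a flow.

A certificate can be made to balance exactly. Traverse each component of the nonzero flows. At each node, scale all inflows by one factor and all outflows by another so that they agree, keeping the factor already assigned to the line by which the node was reached. There are no cycles, so no conflict arises. Normalize so that the largest factor is $1$. All factors then lie in $[\varrho^{-2N},1]$.

On a tree the balanced flow is a DC flow, so it defines a point of $P(K)$. By (10), property 2 and the concavity of the objectives,

$$\Phi^*(K)\ge\varrho^{-2N}\Lambda. \tag{12}$$

Applying (11) to the equilibrium shows that every certificate satisfies

$$TW(K)\ge(1-\epsilon)S. \tag{13}$$

*Discretization.* The plans and their KKT solutions form a finite union of rational polyhedra, each of polynomial size. A rational quadratic that is bounded above on such a polyhedron attains its maximum at a point of polynomial size [23]. So there is an optimal plan $K^*$, of value $\mathrm{OPT}$, whose equilibrium $z^*$, flows $f^*$ and prices $p^*$ have polynomial size.

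Call the intercepts $a_j$ and the breakpoints of the generators' responses *anchors*. For a polynomially bounded $L$, every nonzero $|f_l^*|$, and every nonzero distance from a price $p_j^*$ to an anchor, lies in $[2^{-L},2^L]$. Let $X$ consist of $0$ and the powers of $\varrho$ in $[2^{-L}/\varrho,\,2^L\varrho]$. Round each $|f_l^*|$ down to $X\cup\{K_l^0\}$, keeping its sign. Round each price down to the set $\{a\pm x:a\text{ an anchor},\ x\in X\}$. These sets have polynomial size.

The result $(p,f)$ is a certificate:

1. Its ratings satisfy $K^0\le K\le K^*$.
2. Rounding is monotone, so a nonzero $\Delta_lp$ has the sign of $\Delta_lp^*$. In that case $f_l^*=K_l^*\,\mathrm{sign}(\Delta_lp)$, and hence $|f_l|\ge K_l^0$.
3. Between consecutive anchors, a response is affine and of one sign. Its absolute value is thus a nonnegative combination of the distances to those anchors. Beyond an extreme anchor, it is such a combination of one distance and a constant. So every response, like every flow, changes by a factor in $[1/\varrho,\varrho]$.

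Moreover, $z^*/\varrho\in P(K)$. By concavity and (12),

$$\Phi(z^*/\varrho)\ge\Phi^*(K^*)/\varrho\ge\Phi^*(K)/\varrho\ge(1-\alpha)\Lambda .$$

Now (11) gives $(1+\epsilon)S\ge W(z^*/\varrho)\ge\mathrm{OPT}/\varrho$. Hence $S\ge(1-2\epsilon)\mathrm{OPT}$.

*Dynamic programming.* Let $\Omega$ be the welfare of the plan from Theorem 4, so that $\frac56\mathrm{OPT}\le\Omega\le\mathrm{OPT}$. If $\Omega=0$, we are done. Otherwise (13) gives $S\le3\Omega$ for every certificate.

The state of a line consists of its flow and its two end prices, taken from the sets above. Apart from the budget, each condition on a certificate involves at most three lines that meet at a node. The value $S$ is a sum of at most $2N$ nonnegative terms, each determined by one state. Round each term down to a multiple of $\epsilon\Omega/(2N)$.

Root the tree and work upward. For each line, state and rounded subtotal up to $3\Omega$, record the least investment needed in the corresponding subtree. This takes polynomial time and finds a certificate with $S\ge(1-3\epsilon)\mathrm{OPT}$. By (13), its plan has welfare at least $(1-4\epsilon)\mathrm{OPT}$. ∎

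## APPENDIX E
## FULLY RATIONAL GENERATORS

The proof of Theorem 8 uses Oren's observation [18] that a Cournot generator can gain by withholding just enough to relieve congestion.

*The market.* We may take $\epsilon$ rational. Set

$$\gamma=\epsilon,\qquad\lambda=\epsilon/20,\qquad B=40/\epsilon^2,\qquad m=\lceil2B/\epsilon\rceil+1,\qquad\delta=\lambda^2/(2B).$$

Node 1 holds generator 0, whose fuel is free. Node 2 holds $m$ generators with fuel cost $1-\epsilon$ and total output $Y$. All generation capacities are unlimited. Both nodes have inverse demand $1-Bq$, and their net exports are $u$ and $v$.

There are $k+1$ further loads with inverse demand $1-bq$. They consume $w_1,\dots,w_k$ and $u+v-\sum_jw_j$. Impose (4) and (5) by Lemma 9, with $t=1$ fixed. Let $R(\xi)$ be the sum of $\frac12bq^2$ over these $k+1$ loads. Taking $b=\delta/(k+1)^2$ ensures that $R\le\delta$ on $\Gamma$.

All intercepts equal one, so the ISO minimizes

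$$\tfrac B2\big((y_0-u)^2+(Y-v)^2\big)+R(\xi)\quad\text{over }\Gamma. \tag{14}$$

The prices at nodes 1 and 2 are $1-d_1$ and $1-d_2$, where $d_1=B(y_0-u)$ and $d_2=B(Y-v)$. The vector $(d_1,d_2)$ is the gradient of a Moreau envelope, so it is $B$-Lipschitz in $(y_0,Y)$. As in (6),

$$d_1(u'-u)+d_2(v'-v)\le\delta\qquad\text{for all }\xi'\in\Gamma. \tag{15}$$

*Satisfiable instances.* Under the plan of Lemma 10(a), $v=0$. The generators at node 2 play an isolated linear Cournot game, which has a unique equilibrium and nonnegative welfare. Here $R=\frac12b'u^2$ with $0<b'\le2\delta$. Generator 0 faces the concave, strictly decreasing price

$$\min\Big\{1-\frac{Bb'}{B+b'}\,y_0,\ \ 1-B(y_0-1)\Big\}.$$

It has a unique optimal output. Its profit is at least the value at $y_0=1$, which exceeds $1-b'\ge1-\epsilon$. Welfare is at least this profit.

*Unsatisfiable instances.* Take any plan and any pure equilibrium. No generator at node 2 gains from a small increase in output, so the Lipschitz bound gives $\epsilon-d_2\le By_i$. Summing,

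$$m(\epsilon-d_2)\le BY=Bv+d_2\le B+d_2 .$$

By the choice of $m$, it follows that $d_2\ge\epsilon/2$.

Suppose $u\ge\epsilon$. By Lemma 10, $\Gamma$ contains a point $(0,v',w')$ for every $|v'|\le1$. Take $v'=1$ in (15) and use $1-v\ge u$. This gives

$$d_1\ge d_2-\delta/\epsilon\ge\epsilon/3 .$$

Then $y_0>0$, and nonnegative profit requires $d_1\le1$. Hence $d_2\le2$. Since $1/B\le u/2$, generator 0 earns

$$(u+d_1/B)(1-d_1)\le u(1-d_1/2)\le u(1-\epsilon/6).$$

Let it deviate to $y_0'=(1-\lambda)u$, and put $v'=v+d_2/(B\lambda)$. Then $-1\le v\le v'\le v+\epsilon\le v+u\le1$, and

$$(y_0',Y)=(1-\lambda)(u,v)+\lambda(0,v').$$

By convexity of $\Gamma$, the ISO can now export both outputs in full. The minimum in (14) is therefore at most $\delta$, and the new value of $|d_1|$ is at most $\sqrt{2B\delta}=\lambda$. The deviation earns at least $(1-\lambda)^2u\ge u(1-\epsilon/10)$, a contradiction.

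Thus $u<\epsilon$. Writing $q_1,q_2$ for the consumptions at nodes 1 and 2, we conclude that

$$W\le u+\epsilon v+\big(q_1-\tfrac B2q_1^2\big)+\big(\epsilon q_2-\tfrac B2q_2^2\big)\le2\epsilon+1/B\le3\epsilon .\qquad∎$$
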